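# How Many Martyrs Does a Community Need? Individual Dynamic Regret in Online Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the collaborative filtering model of Awerbuch and Hayes, $n$ players take turns choosing among $m$ options whose costs change in each of $T$ rounds. A community of players with identical costs has an easy solution if its members know one another: the first $m$ become "martyrs" who try every option, and the others have no regret. We ask whether this division of labor can arise when nobody knows who belongs to the community and everyone else may lie.

It can, even for real-valued costs. We give a protocol in which every member after the first $m$ has dynamic regret $\tilde O(mT^{3/4})$. Neither the number $m$ nor the exponent $3/4$ can be lowered. More generally, suppose that $m$ is bounded, the population is large, and the first $r\ge m$ members are exempt from any guarantee. The optimal regret for each remaining member is then $\tilde\Theta((T/r)^{3/4}+\sqrt T)$. We also find the optimal average regret of a community of size $k$, which is $\tilde\Theta(T/k+\sqrt T)$. In particular, the polylogarithmic overhead known for binary costs becomes impossible once costs take three values.

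**Keywords:** Collaborative filtering, Dynamic regret, Individual regret, Byzantine players, Lower bounds

## 1. INTRODUCTION

Suppose that the quality of a town's restaurants changes every day, and that diners go out one after another and post reviews. Yesterday's reviews say nothing about today's food, so somebody has to eat first. Among friends with the same taste, a few early diners can carry this burden for everybody.

Among strangers it is unclear who these early diners are. A diner preceded by a thousand reviewers may have many like-minded predecessors, or none. In the first case she should rely on them. In the second she should explore every day, because those behind her depend on it. Reviewers who are almost always right make the two cases hard to tell apart.

Awerbuch and Hayes [2] bound the average regret of an unknown community when costs are binary. They remark that a known community needs only $m$ martyrs. In their guarantee for an unknown community, by contrast, a member with any fixed number of honest predecessors has a regret bound linear in $T$.

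We study how many members must really be given up, and what can be promised to each of the others. We allow graded costs. This matters because a binary cost of 0 proves that an option is optimal, whereas a middling cost proves nothing. Players must therefore rely on reports that the alternatives are worse, and following such a report does not test it.

## 2. PROBLEM DEFINITION

There are $m\ge2$ options, $n\ge 2$ players and $T$ rounds. In each round the players move in the order $1,\dots,n$. A *protocol* determines the choice $\pi(i,t)$ of Player $i$ in round $t$ from the public history and a fresh random coin. The player learns only the cost of her choice. She then publishes her coin, choice and cost.

**Definition 2.1.** A *community* is a set $S$ of players, fixed in advance and unknown to the protocol, who follow the protocol, report truthfully, and share a cost vector $c_t\in[0,1]^m$ in each round $t$. The *seniority* of $i\in S$ is $s(i)=|\{j\in S:j<i\}|$. Her *dynamic regret* is
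$$R_i=\sum_{t=1}^T\Big(c_t(\pi(i,t))-\min_a c_t(a)\Big).$$

An adversary chooses $c_t$ at any moment before the first member of $S$ moves in round $t$, and may use the history up to that moment. It also controls everything that the players outside $S$ publish.

**Definition 2.2.** Let $\mathcal R(r)$ be the infimum, over protocols, of the supremum of $\mathbb E R_i$ over all communities, all adversaries, and all members with $s(i)\ge r$.

To see the difficulty, consider the obvious protocol. Each player spot-checks her predecessors, and becomes a martyr once she has been misled too often. Since members share their costs, the same lies mislead them all. They may therefore reach the limit at about the same time, and then far too many of them become martyrs. The tie has to be broken in favor of the earliest member, who does not know that she is the earliest.

Throughout, $L=\ln(mn^2T)$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

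**Theorem 2.1.**

(a) $\mathcal R(m)=O(mT^{3/4}L^{1/4})$.

(b) *If $r\ge3(m+1)L$, then* $\mathcal R(r)=O\big(mL\,(T/r)^{3/4}+\sqrt{mT\ln n}+m^4L\big)$.

**Theorem 2.2.**

(a) *If $n\ge m$, then* $\mathcal R(m-1)\ge T/(11m)$.

(b) *If $r\ge m$, $T\ge4m$ and $n\ge6(r+1)\sqrt{mT}$, then* $\mathcal R(r)=\Omega\big((mT/r)^{3/4}+\sqrt{mT}\big)$.

Thus $m$ is exactly the seniority at which sublinear regret becomes possible. For bounded $m$, throughout the range of Theorem 2.2(b), the bounds match within a factor $O(L)$:
$$\mathcal R(r)=\tilde\Theta\big((T/r)^{3/4}+\sqrt T\big).$$

The same methods give the average regret.

**Theorem 2.3.** *There is a protocol under which every community, of any size $k$, has expected regret per member*
$$O\Big(\frac{mT\ln(2k)}{k}+\sqrt{mTL}+m^2L\Big).$$
*If $k\ge m$, $T\ge 4m$ and $n\ge6k\sqrt{mT}$, then every protocol has expected regret per member $\Omega(mT/k+\sqrt{mT})$ for some community of size $k$ and some adversary.*

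**Remark:** The model of [2] requires that coins be publicly verifiable. Our upper bounds do not need this. Our lower bounds hold even with it: they use only the costs $0,\frac12,1$, and every player in them follows the protocol.

**Remark:** We do not determine the dependence of $\mathcal R(r)$ on $m$. The first terms of Theorems 2.1(b) and 2.2(b) differ by $m^{1/4}L$, and the gap at $r=m$ is $mL^{1/4}$. The $T^{3/4}$ lower bound uses adaptively chosen costs, while the other lower bounds do not.

## 3. COMPARISON WITH EXISTING WORK

*Binary costs.* Collaboration against a changing optimum was first studied in [4]. The closest work to ours is [2], which obtains average regret $O(mT/k+m^2\log^2n)$ for binary costs and verifiable coins. Its Lemma 5.4 bounds the regret at seniority $s$ by $Te^{2-s/8m}+\tilde O(m^2)$. Theorem 2.1(a) is sublinear in $T$ already at $s=m$, under weaker assumptions. At $s=\lceil 8m\ln T\rceil$, with $m$ bounded, the bound of [2] is polylogarithmic. Theorem 2.2(b) shows that a third cost value raises the optimum there to $T^{3/4-o(1)}$.

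*Static benchmarks.* Awerbuch and Kleinberg [3] and Christiano [7] tolerate many dishonest players, but compare against a fixed option. No permanent explorers are needed for that benchmark. Delegating one's choice to another player by means of a bandit algorithm, as in Step 4 below, comes from [3].

*Free riding.* Jung, Kannan and Lutz [10] show that in a stochastic bandit problem, a player can have constant regret by watching a self-reliant player. There the explorer is given and reliable. Here the explorers must select themselves.

*Techniques.* We use exponential weights [11], random label queries [6], and Exp4 [1]. The $\sqrt{mT}$ lower bound adapts the apple tasting argument of Helmbold, Littlestone and Long [9]. The $T^{3/4}$ lower bound is in the spirit of the indistinguishability arguments of distributed computing [8]. Its slow drift, which is reset by each observation, was suggested by the quantum Zeno effect [12].

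## 4. ALGORITHM

The algorithm appears in Figure 1. It has an audit rate $p\le1/m$ and a learning rate $\lambda\le1/4$. Player $i$ has a *role*, consisting of a set $A_i$ of options that she audits and a threshold $\theta_i\in[0,\infty]$. Our three upper bounds use different parameters and roles.

Each player posts a *belief* $y_i(t,a)\in[0,1]$ about every option, and a *recommendation* $b_i(t)$. This does not extend the model, since anyone can compute both from the public history. The analysis allows outsiders' beliefs and recommendations to be arbitrary. A dummy Player 0 always has belief 0.

> **Initialize:** $w_i(j,a)\leftarrow1$ for all $0\le j<i$ and all $a$. Set $D_i(a)\leftarrow0$ for all $a$.
>
> **In round $t$:**
>
> 1. For each $a$, form the *forecast* $x_i(t,a)=\sum_{j<i}w_i(j,a)y_j(t,a)\big/\sum_{j<i}w_i(j,a)$. Set $b_i(t)\leftarrow\arg\min_a x_i(t,a)$ and $y_i(t,\cdot)\leftarrow x_i(t,\cdot)$.
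> 2. **If** $i$ is a martyr for $a$, choose $a$ and set $y_i(t,a)\leftarrow c_t(a)$.
> 3. **Otherwise** *audit* at most one option, each $a\in A_i$ having probability $p$. To audit $a$:
>    - choose $a$ and set $y_i(t,a)\leftarrow c_t(a)$;
>    - multiply each $w_i(j,a)$ by $\exp(-\lambda|y_j(t,a)-c_t(a)|)$;
>    - add $|x_i(t,a)-c_t(a)|$ to $D_i(a)$;
>    - if $D_i(a)>\theta_i$, become a martyr for $a$ in all later rounds.
> 4. **If** no option has been chosen yet, choose one by Exp4, with $b_1(t),\dots,b_i(t)$ as expert advice.
> 5. Post $y_i(t,\cdot)$ and $b_i(t)$.

**Figure 1: The algorithm for Player $i$.**

The intuition is that the audits themselves break the tie. An audit corrects the belief that a player passes on. So if her forecasts have total error $E$, her successors can inherit an error of only about $(1-p)E$. Each player measures $E$ with noise about $\sqrt{E/p}$. The earlier member reliably reaches the threshold first once $pE\gg\sqrt{E/p}$, that is, once $E\gg p^{-3}$. She then becomes a martyr, her errors on that option stop, and her successors never reach the threshold for it. Balancing the error $p^{-3}$ against the audit cost $pT$ gives $T^{3/4}$.

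## 5. ANALYSIS OF THE ALGORITHM

Fix a community $S$. Through Lemma 5.4 we condition on the roles of its members.

**Notation 5.1.** A round is *free* for $i$ if she is not a martyr when it begins. The free rounds form an initial segment. Let $D_i(t,a)$ be the value of $D_i(a)$ after round $t$, and let
$$F_i(t,a)=\sum_{\tau\le t}|x_i(\tau,a)-c_\tau(a)|,\qquad Y_i(t,a)=\sum_{\tau\le t}|y_i(\tau,a)-c_\tau(a)|.$$
Let $B_i(\tau,a)$ indicate that $i$ audits $a$ in round $\tau$.

**Definition 5.1.** An execution is *typical* if, for all $i\in S$, all $a\in A_i$, all rounds $t$ free for $i$, and all members $j<i$,
$$(1-\lambda)\,p\,F_i(t,a)\le D_i(t,a)+L/\lambda,\tag{1}$$
$$\sum_{\tau\le t}B_i(\tau,a)\,|y_j(\tau,a)-c_\tau(a)|\le(1+\lambda)\,p\,Y_j(t,a)+L/\lambda.\tag{2}$$
Condition (1) is required of the first member as well.

**Lemma 5.1.** *The execution is typical with probability at least $1-1/T$.*

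*Proof.* Let $z_\tau\in[0,1]$ be determined before $i$ tosses her coin in round $\tau$, and write $B_\tau=B_i(\tau,a)$. We have $e^u\le1+u+u^2$ for $|u|\le1$. So in a free round, the conditional expectation of $e^{\pm\lambda B_\tau z_\tau}$ is at most $\exp((\pm\lambda+\lambda^2)pz_\tau)$. Hence
$$\exp\Big(\pm\lambda\sum_{\tau\le t} B_\tau z_\tau-(\pm\lambda+\lambda^2)\,p\sum_{\tau\le t} z_\tau\Big),$$
stopped at the last free round, is a nonnegative supermartingale. It ever exceeds $e^L$ with probability at most $e^{-L}$.

The minus sign with $z_\tau=|x_i(\tau,a)-c_\tau(a)|$ gives (1). The plus sign with $z_\tau=|y_j(\tau,a)-c_\tau(a)|$ gives (2). There are at most $mn^2$ such processes, and $mn^2e^{-L}=1/T$. □

The next lemma is the main step. The factor $e^{-p}$ in it is what breaks ties.

**Lemma 5.2.** *Consider a typical execution. Let $j<i$ be members, let $a\in A_i\cap A_j$, and let $t$ be free for $i$. Suppose that in rounds $1,\dots,t$, Player $j$ never acts as a martyr for an option other than $a$. Then*
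$$D_i(t,a)\le e^{4\lambda-p}(\theta_j+1)+5L/\lambda.$$

*Proof.* Let $t'$ be the last round up to $t$ that is free for $j$, and let $D=D_j(t',a)$. Then $D\le\theta_j+1$. Player $j$'s belief about $a$ is exact when she audits $a$ and in the rounds after $t'$. In the other rounds it equals her forecast. Thus $Y_j(t,a)=F_j(t',a)-D$, and (1) gives
$$pY_j(t,a)\le\Big(\frac1{1-\lambda}-p\Big)D+\frac{L}{\lambda(1-\lambda)}\le(1+2\lambda-p)D+\frac{4L}{3\lambda}.\tag{3}$$

Now consider the total weight $\sum_{h<i}w_i(h,a)$, which starts at $i\le n$. We have $e^{-\lambda z}\le1-(1-e^{-\lambda})z$ on $[0,1]$. Also, the weighted average of the errors of the beliefs is at least the error of the forecast. So an audit of $a$ in round $\tau$ multiplies the total weight by at most
$$\exp\big(-(1-e^{-\lambda})\,|x_i(\tau,a)-c_\tau(a)|\big).$$
The total weight is always at least $w_i(j,a)$. Taking logarithms,
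$$(1-e^{-\lambda})D_i(t,a)\le\ln n+\lambda\sum_{\tau\le t}B_i(\tau,a)\,|y_j(\tau,a)-c_\tau(a)|.$$
Using $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, then (2), then (3), we obtain
$$D_i(t,a)\le(1+\lambda)^2pY_j(t,a)+\frac{2(1+\lambda)L}{\lambda}\le(1+\lambda)^2(1+2\lambda-p)D+\frac{5L}\lambda .$$
The coefficient of $D$ is at most $e^{4\lambda-p}$. □

**Corollary 5.3.** *Let $\lambda=p/8$ and $\theta=125L/p^2$. If $\theta_j=\theta$ in Lemma 5.2, then $D_i(t,a)\le\theta$.*

*Proof.* Since $e^{-p/2}\le1-p/3$, the bound is at most $\theta+1-\frac{125L}{3p}+\frac{40L}{p}\le\theta$. □

We use the following guarantee for Exp4 [1], in the form of [5, Theorem 4.2]. Suppose there are $m$ actions, at most $n$ experts and at most $T$ rounds, with adaptively chosen advice and losses in $[0,1]$. Then the expected loss of Exp4 exceeds that of any fixed expert by at most $\sqrt{2mT\ln n}$.

**Lemma 5.4.** *Let $h\le i$ be members, with $A_h=\{1,\dots,m\}$. Suppose that in every typical execution neither becomes a martyr, and $D_h(T,a)\le\Delta_a$ for all $a$. Then*
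$$\mathbb ER_i\le p|A_i|T+\sqrt{2mT\ln n}+\frac4{3p}\sum_a\Big(\Delta_a+\frac L\lambda\Big)+1.$$

*Proof.* Audits contribute at most $p|A_i|T$ in expectation. In Step 4, the expected excess cost of $i$ over the recommendations $b_h(t)$ is at most $\sqrt{2mT\ln n}$.

What remains is the regret of $i$ as a martyr, plus the regret of $b_h(t)$ in the rounds when $i$ uses Step 4. This is always at most $T$, so atypical executions contribute at most 1. Since $b_h(t)$ minimizes the forecast of $h$,
$$c_t(b_h(t))-\min_ac_t(a)\le\sum_a|x_h(t,a)-c_t(a)|.$$
In a typical execution the remainder is therefore at most $\sum_aF_h(T,a)$. Now apply (1). □

*Proof of Theorem 2.1(a).* Let $p=(L/T)^{1/4}$. If $p>1/m$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise take $\lambda$ and $\theta$ as in Corollary 5.3. Every player audits all options and has threshold $\theta$.

Consider a typical execution in which a member crosses the threshold for $a$. By Corollary 5.3, every earlier member is already a martyr for an option other than $a$. So the martyrs in $S$ form an initial segment of $S$ and serve distinct options. In particular, a member $i$ with $s(i)\ge m$ never crosses the threshold. Lemma 5.4, with $h=i$ and $\Delta_a=\theta$, gives
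$$\mathbb ER_i=O\big(mpT+\sqrt{mT\ln n}+mL/p^3\big)=O(mT^{3/4}L^{1/4}).\qquad\square$$

For the other two bounds, the players draw their roles independently at random.

**Notation 5.2.** A *specialist* for $a$ has $A_i=\{a\}$. A *generalist* audits all options and has $\theta_i=\infty$. We say that $S$ is *$u$-covered* if its first $u$ members include a specialist for every option and its next $u$ members include a generalist.

A specialist for $a$ is never a martyr for another option, so she can always serve as $j$ in Lemma 5.2.

*Proof of Theorem 2.1(b).* Let $p=\min\{1/m,(r/T)^{1/4}\}$ and $q=3L/r$, with $\lambda$ and $\theta$ as in Corollary 5.3. A player takes each of the $m$ specialist roles, with threshold $\theta$, with probability $q$. She is a generalist with probability $q$. Otherwise $A_i=\emptyset$.

Let $u=\lfloor r/2\rfloor\ge r/3$. The community fails to be $u$-covered with probability at most $(m+1)e^{-L}\le1/T$. Suppose that it is covered, with generalist $h$, and let $s(i)\ge r$. By Corollary 5.3, in a typical execution $i$ never becomes a martyr, and $D_h(T,a)\le\theta$ for all $a$. Since $\mathbb E|A_i|=6mL/r$, Lemma 5.4 gives
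$$\mathbb ER_i=O\big(mLpT/r+\sqrt{mT\ln n}+mL/p^3\big).$$
Substituting $p$ gives the claim. □

*Proof of the upper bound in Theorem 2.3.* Let $\lambda=1/4$ and $p=\min\{1/m,\sqrt{mL/T}\}$. Each player picks uniformly among the $m$ specialist roles and the generalist role. A specialist draws her threshold uniformly from $[0,pT/m]$.

Let $s=s(i)\ge2$ and $u=\lfloor s/2\rfloor$. Let $\mu_a$ be the least threshold of a specialist for $a$ among the first $u$ members, or $pT/m$ if there is none. Then
$$\mathbb E\mu_a=\int_0^{pT/m}\Big(1-\frac{mx}{(m+1)pT}\Big)^u dx\le\frac{(m+1)pT}{m(u+1)}\le\frac{3pT}{s}.$$

Put $\Delta_a=3\mu_a+22L$. Suppose that $S$ is $u$-covered and the execution is typical. By Lemma 5.2, every member $h$ after the first $u$ has $D_h(T,a)\le\Delta_a$ for all $a$. So when $S$ is covered, Lemma 5.4 applies unless $i$ is a specialist for some $a$ with $\theta_i<\Delta_a$. Her role is independent of the $\mu_a$, so this exception has probability at most $\frac m{pT}\max_a\mathbb E\Delta_a$. Charging regret $T$ for it, and using $\mathbb E|A_i|\le2$, we get
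$$\mathbb ER_i=O\Big(\frac{mT}s+\frac{mL}p+pT+\sqrt{mT\ln n}\Big)+T\Pr(S\text{ is not }u\text{-covered}).$$

The last probability is at most $\min\{1,(m+1)e^{-u/(m+1)}\}$. Its sum over $s<k$ is $O(\min\{k,m\ln(m+1)\})=O(m\ln(2k))$. Sum over the members, charge $T$ to each of the first two, and divide by $k$. □

## 6. LOWER BOUNDS

In this section we regard all coins as drawn at the outset, and we count them as part of the history. Our adversaries look only at choices and costs. The bounds therefore hold even for protocols with shared or secret randomness.

*Proof of Theorem 2.2(a).* Let $S=\{1,\dots,m\}$. Draw all costs independently: $0$ and $1$ have probability $\frac1{2m}$ each, and otherwise the cost is $\frac12$. In each round, the first $m-1$ players see only the cost $\frac12$ with probability at least $(1-1/m)^{m-1}\ge1/e$. Some option is still unseen.

If Player $m$ then picks a seen option, a given unseen option costs 0 with probability $\frac1{2m}$. If she picks an unseen option, it costs 1 with that probability. Her expected regret per round is thus at least $1/(4em)\ge1/(11m)$. □

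**Lemma 6.1.** *Let $T\ge4m$ and $n\ge6k\sqrt{mT}$. For every protocol there are costs and a community of size $k$ in which every member has $\mathbb ER_i\ge\sqrt{mT}/48$.*

*Proof.* Form $K=\lceil\sqrt{T/m}\rceil$ epochs, each of length $\lfloor T/K\rfloor\ge\sqrt{mT}/4$. A *type* is a pair $(e,a)$ of an epoch and an option $a\ge2$. The number of types is $G=K(m-1)\ge2$, and $\sqrt{mT}/2\le G\le2\sqrt{mT}$.

Option 1 always costs $\frac12$. The other options cost 1, except that a player of type $(e,a)$ pays 0 for $a$ during epoch $e$. Assign types independently and uniformly.

Fix a player $i$, all coins, and the types of the other players. Run the protocol as if $i$ never had a cost of 0. List the types $(e,a)$ for which she chooses $a$ in epoch $e$, in order of first occurrence. The real run agrees with this run until she first pays 0. There are two cases in which her regret is large.

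- If her type is not listed, her regret is at least $\lfloor T/K\rfloor/2$.
- If it is listed after position $\lfloor G/2\rfloor$, her regret is at least $\lfloor G/2\rfloor/2\ge G/6$.

Hence $R_i\ge\sqrt{mT}/12$ with probability at least $\frac12$.

Fix an assignment of types under which the conditional probabilities of these events sum to at least $n/2$. At least $n/3\ge Gk$ players then have conditional probability at least $\frac14$. Some $k$ of them have the same type, and they form the required community. □

The lower bound in Theorem 2.3 follows from Lemma 6.1 and an observation of [2]. If one random option costs 0 in each round and the others cost 1, then the first $k\ge m$ players have total expected regret at least $(m-1)T/2$.

We turn to the exponent $3/4$. Fix a protocol that guarantees expected regret at most $R$ at seniority $r\ge m$ and above. Put
$$N=\lfloor(mT/r)^{1/4}\rfloor,\qquad\alpha=\frac1{2mT},$$
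and assume for now that $N\ge4$. Note that $m\alpha N^3\le1$. Divide the first $(N+1)r\le n$ players into consecutive *blocks* $0,\dots,N$ of size $r$. Any other players always pay $\frac12$.

The plan is to let tastes drift along the blocks so slowly that each block might share its taste with the previous one. Then no block can afford to explore much. The drift therefore accumulates, and the last block often misses an option of cost 0.

**Notation 6.1.** In each round, each block has a *state* $\omega\in\{\bot,2,\dots,m\}$. Its members pay $\frac12$ for option 1, pay 0 for option $\omega$ if $\omega\ne\bot$, and pay 1 for the other options. For counters $d=(d_2,\dots,d_m)$ with entries in $\{0,\dots,N\}$, define a distribution on states by
$$\nu_d(a)=\frac{\alpha d_a^3}{Z_d},\qquad\nu_d(\bot)=\frac1{Z_d},\qquad Z_d=1+\alpha\sum_ad_a^3\in[1,2].$$

A round is *open* until somebody pays 0, and *closed* afterwards. If round $t$ is open when block $\ell$ begins its turn, let $Q_{\ell,t}$ be the set of options $a\ge2$ that the block would choose in state $\bot$. Otherwise let $Q_{\ell,t}=\emptyset$. This set is determined by the history before the turn. Put $X_\ell=\sum_t|Q_{\ell,t}|\le mT$.

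Partition the states into *cells*: the singletons $\{a\}$ for $a\in Q_{\ell,t}$, and one cell containing all other states. An open turn reveals exactly the cell containing the state. Indeed, the block behaves as in state $\bot$ until it pays 0.

**Definition 6.1.** The *reference world* $P_0$ keeps a number $\Lambda_\ell$ for each block $\ell\ge1$, initially 1. The block is *active* while $\Lambda_\ell\in[\frac12,\frac32]$. Each round begins with $d=0$. Once the round is closed, all later blocks receive the state that was found. An open turn of block $\ell$ proceeds as follows.

1. If $\ell\ge1$ and the block is active, add 1 to every counter. Write $d^-$ and $d^+$ for the counters before and after this step.
2. Draw the state of the block from $\nu_{d^+}$. Let the block play, and let $C$ be the cell revealed.
3. If $\ell\ge1$, multiply $\Lambda_\ell$ by $\nu_{d^-}(C)/\nu_{d^+}(C)$.
4. If the round is still open, set $d_a=0$ for all $a\in Q_{\ell,t}$.

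For $1\le\ell\le N$, the *world* $P_\ell$ follows the same rules, except that block $\ell$ always receives the same state as block $\ell-1$.

For an inactive block $d^-=d^+$, so it stays inactive. In $P_\ell$, blocks $\ell-1$ and $\ell$ form a community whose costs are fixed before its first member moves. Each player of block $\ell$ therefore has expected regret at most $R$ in $P_\ell$. We write $\mathbb E_\ell$ for expectation in $P_\ell$.

**Lemma 6.2.** *In $P_\ell$, given the history before an open turn of block $\ell$, its state has law $\nu_{d^-}$. Moreover, the final value of $\Lambda_\ell$ is the likelihood ratio $dP_\ell/dP_0$ of the complete history.*

*Proof.* The state of block $\ell-1$ was drawn from some $\nu_d$. Since the round is still open, its turn revealed only that this state is outside $Q_{\ell-1,t}$. Conditioning $\nu_d$ on that event is the same as setting the counters in $Q_{\ell-1,t}$ to zero. This gives $\nu_{d^-}$, which is absolutely continuous with respect to $\nu_{d^+}$.

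So Step 3 multiplies $\Lambda_\ell$ by the likelihood ratio of the turn. Every other turn, including a closed turn of block $\ell$, has the same conditional law in both worlds. □

**Lemma 6.3.** *For $\ell\ge1$, we have $\mathbb E_0X_\ell\le128\,rR$.*

*Proof.* In an open turn of block $\ell$ in $P_\ell$, the state is $\bot$ with conditional probability at least $\frac12$. In that case the block has total regret at least $|Q_{\ell,t}|/2$. Hence $\mathbb E_\ell X_\ell\le4rR$.

Now consider the factor in Step 3 for an active block. If $\bot\in C$, it is at least $\frac12$. If $C=\{a\}$, it equals
$$\rho_a=\Big(1-\frac1{d_a^+}\Big)^3\,\frac{Z_{d^+}}{Z_{d^-}},\tag{4}$$
which is at least $\frac18$ unless $d_a^+=1$.

Under $P_0$, a singleton cell with $d_a^+=1$ has probability at most $\alpha$. So block $\ell$ ever reveals such a cell with probability at most $\alpha\,\mathbb E_0X_\ell$. If it never does, then $\Lambda_\ell\ge\frac1{16}$ at the end, because $\Lambda_\ell\ge\frac12$ before its last change. By Lemma 6.2,
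$$\mathbb E_0X_\ell\le16\,\mathbb E_\ell X_\ell+mT\cdot\alpha\,\mathbb E_0X_\ell\le64\,rR+\tfrac12\mathbb E_0X_\ell.\qquad\square$$

**Lemma 6.4.** *In $P_0$, block $\ell\ge1$ becomes inactive with probability at most $162\,\alpha N\,\mathbb E_0X_\ell$.*

*Proof.* Under $P_0$ the factor in Step 3 has conditional mean 1, so $\Lambda_\ell$ is a martingale. We bound the variance of the factor in an active, open turn. Write $Q=Q_{\ell,t}$ and $\nu=\nu_{d^+}$.

We have $1\le Z_{d^+}/Z_{d^-}\le1+3m\alpha N^2\le1+3/N$. So (4) gives $|\rho_a-1|\le3/d_a^+$. The singleton cells therefore contribute
$$V=\sum_{a\in Q}\nu(a)(\rho_a-1)^2\le9\alpha N|Q|$$
to the variance. By Cauchy–Schwarz and $\nu(Q)\le\frac12$, the remaining cell contributes
$$\frac{\big(\sum_{a\in Q}\nu(a)(\rho_a-1)\big)^2}{1-\nu(Q)}\le\frac{\nu(Q)}{1-\nu(Q)}\,V\le V.$$

Since $\Lambda_\ell\le\frac32$ before each change, its final value satisfies $\mathbb E_0(\Lambda_\ell-1)^2\le\frac94\cdot18\,\alpha N\,\mathbb E_0X_\ell$. An inactive block has $|\Lambda_\ell-1|>\frac12$, so Chebyshev's inequality finishes the proof. □

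**Lemma 6.5.** $R\ge\min\{N^3/1024,\ mT/(128000\,rN)\}$.

*Proof.* Suppose that $R\le mT/(128000\,rN)$, and put $\eta=10^{-3}$. By Lemma 6.3, $\mathbb E_0X_\ell\le\eta mT/N$ for all $\ell\ge1$. By Lemma 6.4, each such block becomes inactive with probability at most $81\eta$. Block 0 always has state $\bot$, so the expected number of rounds that close is at most
$$\alpha N^3\sum_{\ell\ge1}\mathbb E_0X_\ell\le\eta T.$$

By Markov's inequality, the following events fail in $P_0$ with probabilities at most $81\eta$, $324\eta$, $8\eta$ and $4\eta$, respectively.

1. Block $N$ stays active.
2. At most $N/4$ blocks become inactive.
3. $\sum_{\ell\ge1}X_\ell\le(m-1)T/4$.
4. At most $T/4$ rounds close.

So all four hold with probability at least $\frac12$.

Call a pair $(t,a)$ with $a\ge2$ *neglected* if block $N$ has an open turn in round $t$ with $a\notin Q_{N,t}$ and $d_a^-\ge N/2$. Let $M$ be the number of neglected pairs.

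Suppose that the four events hold. For at least $(m-1)T/2\ge mT/4$ pairs $(t,a)$, round $t$ never closes and $a$ lies in none of $Q_{1,t},\dots,Q_{N,t}$. For each such pair, the counter reaches block $N$ with $d_a^-\ge N-1-N/4\ge N/2$, so the pair is neglected. Also $\Lambda_N\ge\frac12$. Therefore
$$\mathbb E_NM=\mathbb E_0[\Lambda_NM]\ge\frac12\cdot\frac12\cdot\frac{mT}4=\frac{mT}{16}.$$

Whether $(t,a)$ is neglected is determined by the history before the turn of block $N$. If it is, then by Lemma 6.2 the state of that block in $P_N$ is $a$ with conditional probability at least $\alpha N^3/16$. In that case no member of the block chooses $a$, and each has regret at least $\frac12$. These events are disjoint for different $a$. Thus
$$R\ge\frac{\alpha N^3}{32}\,\mathbb E_NM\ge\frac{N^3}{1024}.\qquad\square$$

*Proof of Theorem 2.2(b).* Lemma 6.1 with $k=r+1$, applied to the last member, gives $\mathcal R(r)\ge\sqrt{mT}/48$. If $N<4$, then $(mT/r)^{3/4}<64$ and this suffices. Otherwise both terms in Lemma 6.5 are $\Omega((mT/r)^{3/4})$. □
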